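# When Is a Finite Critic Exact for a KL-Regularized Actor?

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent sample-complexity guarantee for continuous-state bilevel reinforcement learning assumes that finitely many features represent the KL-regularized values of every actor near initialization. We ask which actors admit such a critic when the rewards and dynamics may be chosen in its favor.

For deterministic or finitely branching dynamics, every exact critic built from exponentials and semialgebraic operations needs one parameter per independent softmax normalizer. The bound is attained on finite state spaces. With two actions, it equals the number of contexts that the actor distinguishes. If each evaluation may also use $\ell$ logarithms, generating $H$ tokens from an alphabet of size $n$ generically requires $d$ parameters with $(d+1)(\ell+1)\ge n^{H-2}/16$. This is tight up to an absolute constant.

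Continuous noise allows an exception, because a transition kernel can cancel the normalizer. A log-linear actor with affinely independent action features and a uniformly positive reference embeds in a linearly realizable MDP exactly when its features have finitely many shapes up to translation and dilation. A four-feature instance with a continuum of contexts satisfies every assumption of the bilevel guarantee.

## 1 Introduction

An actor–critic method evaluates a changing policy, so its critic must represent a family of value functions. Gaur, Saxena and Aggarwal (2026) obtain $\widetilde{\mathcal O}(\varepsilon^{-2})$ sample complexity for bilevel RL with continuous states and neural actors. Their bound has no residual approximation error because of their Assumption C2: the regularized action values of an open set of actors lie in one finite-dimensional space.

They verify C2 for actors that see the state through a finite partition. They also show that it fails under finite-rank dynamics for the score $a\alpha s$, with $s\in[-1,1]$ and $a=\pm1$. The reason is that the normalizers $\log\cosh(\alpha s)$ span an infinite-dimensional space. They caution that this argument covers neither other kernels nor other actors, and they give a realizable three-action policy that varies continuously with the state.

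Counting equations does not settle the matter. The features, rewards and kernel can be tailored to the actor, and the Bellman backup itself depends on the policy. A nonlinear critic could even contain a copy of the actor. This leads to the following question.

*Which KL-regularized actors have an exact finite critic in some environment, and how large must that critic be?*

We answer it in three settings, for every positive regularization weight and for arbitrarily small open sets of actors.

- **An exact parameter count.** Under finite branching, no choice of features, depth or rewards lets a tanh, ReLU or attention network use fewer parameters than the rank of the actor's normalizers. For linear state-value critics, this holds under every kernel.
- **A tight trade-off with logarithms.** Softplus and log-softmax units can compute a normalizer directly. For token generation, we show that the product of the parameter count and the number of logarithms must still be exponential in the horizon.
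- **The exception and its extent.** An infinite-rank kernel can make action values finite-dimensional although the normalizers are not. We characterize the actors for which this is possible among log-linear actors with affinely independent action features.

| Result | Actor | Dynamics | Critic | Conclusion |
|---|---|---|---|---|
| Gaur et al. (2026) | finite partition | finite rank | linear | realizable |
| Gaur et al. (2026) | $a\alpha s$ | finite rank | linear | not realizable |
| Theorem 4.1 | analytic networks | finite branching plus finite rank | nonlinear | parameter bound, exact for finite MDPs |
| Theorem 4.2 | generic | token generation | nonlinear, with logarithms | tight trade-off |
| Theorem 4.3 | log-linear | arbitrary | linear | characterization for simplices |

*Table 1: Results on exact representation of regularized values.*

## 2 Problem Formulation

**MDP and actor.** The state space $\mathcal S$ is measurable, and $\mathcal A=\{a_1,\dots,a_n\}$ with $n\ge2$. Fix a kernel $P$, a bounded reward $r$, a discount $\gamma\in(0,1)$, a weight $\tau>0$ and a strictly positive reference policy. For $\alpha\in\mathbb R^p$, a bounded measurable score $F_\alpha$ defines

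$$
Z_s(\alpha)=\sum_a\pi_{\rm ref}(a|s)e^{F_\alpha(s,a)},\qquad A_s=\log Z_s,\qquad
\pi_\alpha(a|s)=\pi_{\rm ref}(a|s)e^{F_\alpha(s,a)-A_s(\alpha)}.
$$

We call $A_s$ the normalizer at $s$.

**Regularized values.** In the cost convention, the values are the bounded solutions of

$$
V_\alpha(s)=\sum_a\pi_\alpha(a|s)Q_\alpha(s,a),\qquad
\bar Q_\alpha=-r+\gamma PV_\alpha,\qquad
Q_\alpha=\bar Q_\alpha+\tau(F_\alpha-A_s). \tag{1}
$$

Assumption C2 concerns $Q$. The usual soft action value is $\bar Q$.

**Critics.** A *circuit* is a finite composition of real constants, everywhere-defined semialgebraic functions, $\exp$ and $\log$. We set $\log x=0$ for $x\le0$. A circuit is *log-free* if it has no logarithm gate. ReLU, tanh, sigmoid, softmax attention and layer normalization are all log-free.

A *critic with $d$ parameters* assigns a circuit in $(\alpha,\theta)\in\mathbb R^p\times\mathbb R^d$ to each input $s$ or $(s,a)$. Circuits at different inputs may be unrelated and of any size, and they read $\alpha$ at no cost. A *linear* critic has the form $\varphi^\top\theta$ with bounded measurable features.

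A critic is *exact* if, for every $\alpha$ in some nonempty open set, one value of $\theta$ reproduces the target at all inputs. It is *exact up to a baseline* if it reproduces $\bar Q_\alpha(s,a)+b_\alpha(s)$ for some function $b_\alpha$. We assume no regularity of $\alpha\mapsto\theta$. Thus C2 supplies an exact linear critic for $Q$.

**Contexts.** The *context* of $s$ is the law of the function $\alpha\mapsto\pi_\alpha(a|s)/\pi_{\rm ref}(a|s)$ when $a\sim\pi_{\rm ref}(\cdot|s)$. Two states share a context if their policy families agree after relabeling actions and merging actions with identical scores. The context is *trivial* if the ratio is identically one. For $T\subseteq\mathcal S$, let $N(T)$ count the nontrivial contexts in $T$.

**Normalizer rank.** Regard scores as functions of $\alpha$, and let $\mathcal F$ be their rational span. Define

$$
k(T)=\dim_{\mathbb Q}\bigl(\operatorname{span}_{\mathbb Q}\{A_s:s\in T\}+\mathcal F\bigr)/\mathcal F .
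$$

A state is *simple* if its distinct scores are affinely independent over $\mathbb Q$. With two actions, every state is simple.

## 3 Proposed Approach

**Recovering normalizers from the critic.** Equation (1) gives

$$
\tau A_s=\tau F_\alpha(s,a)-r(s,a)-Q_\alpha(s,a)+\gamma PV_\alpha(s,a). \tag{2}
$$

When the backup is a finite sum, an exact log-free critic computes every logarithm $A_s$ without a logarithm gate. The Ax–Schanuel theorem shows that each independent logarithm then costs one parameter.

**Why integration matters.** A backup that is an integral can produce a logarithm by itself:

$$
\int_0^{t}\alpha e^{v}\tanh(\alpha e^{v})\,dv=\log\cosh(\alpha e^t)-\log\cosh\alpha. \tag{3}
$$

The integrand is the mean score of a two-action policy with feature $e^v$. Drawing the next feature log-uniformly therefore cancels the current normalizer, up to a term that is independent of the state. This mechanism changes the scale of the features but cannot rotate them.

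## 4 Theoretical Analysis

Each theorem states which of the following assumptions it uses.

**Assumption A (analytic actor).** Each function $\alpha\mapsto F_\alpha(s,a)$ is a log-free circuit, is real-analytic on $\mathbb R^p$, and vanishes at $0$.

*Context.* This covers log-linear actors and the tied actors of Gaur et al. with tanh or sigmoid activations, at any depth and width.

**Assumption B (finite branching up to rank $M$).** There are finite signed measures $\mu_1,\dots,\mu_M$ such that each $P(\cdot|s,a)$ is a finitely supported measure plus a linear combination of the $\mu_l$.

*Context.* Deterministic systems and finite MDPs have $M=0$. Linear MDPs satisfy B with $M$ equal to their dimension.

**Assumption L (log-linear actor).** The score is $F_\alpha(s,a)=\alpha^\top\psi(s,a)$, with $\psi$ bounded and measurable.

*Context.* Write $\Pi_s=\operatorname{conv}\{\psi(s,a):a\in\mathcal A\}$. The actor has *$J$ shapes* if there are fixed vectors $x_{j,a}$, $j\le J$, with

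$$
\psi(s,a)=b(s)+u(s)\,x_{j(s),a},\qquad u(s)\ge0. \tag{4}
$$

An *extension* of the actor adds states and may split actions into identical copies. It still satisfies L with the same parameter $\alpha$.

### 4.1 Main Results

**Theorem 4.1 (Parameter count of exact critics).** Assume A.

1. Under B, every exact log-free critic for $Q$ or $V$ has $d\ge k(\mathcal S)-M$.
2. Under any kernel, every exact linear critic for $V$ has $d\ge k(\mathcal S)$.
3. Under deterministic dynamics, every exact log-free critic for $\bar Q$ has $d\ge k(\mathcal S')$, where $\mathcal S'$ is the set of successor states.
4. If $\mathcal S$ is finite, each of $Q,V,\bar Q$ has an exact log-free critic with $d=k(\mathcal S)$.

Moreover, $k(T)\le N(T)\le n^{k(T)}-1$ for every $T$. If all states of $T$ are simple, then $k(T)=N(T)$.

In the *token MDP*, the states are the words over $\mathcal A$ of length less than $H$, where $H\ge2$. Each action appends a letter. The $H$th action leads to an absorbing state with zero scores and rewards.

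**Theorem 4.2 (Trade-off between parameters and logarithms).** In the token MDP, assume A. Suppose that the differences $F(s,a)-F(s,a_1)$, over all words $s$ and all $a\ne a_1$, are linearly independent over $\mathbb Q$. Let a critic have $d$ parameters and at most $\ell$ logarithm gates per input. If it is exact for $V$, $Q$ or $\bar Q$, or exact up to a baseline, then

$$
(d+1)(\ell+1)\ge n^{H-2}/16 .
$$

Conversely, for each $1\le j\le H-1$, both $V$ and $\bar Q$ have exact critics with $d+1\le2n^{j-1}$ and $\ell+1\le2n^{H-1-j}$.

The independence condition holds for almost every table of log-linear features, even when $p=1$.

**Theorem 4.3 (Linear realizability under arbitrary dynamics).** Assume L.

1. Suppose $Q$ has an exact linear critic with $d$ features. Then the edges of all the polytopes $\Pi_s$ are parallel to at most $d\binom n2$ lines. If every $\Pi_s$ is a segment or a point, $d$ lines suffice.
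2. Suppose the actor has $J$ shapes and $\inf\pi_{\rm ref}>0$. Fix $\gamma$, $\tau$, a reset law $\rho$, and a $d_r$-dimensional space of bounded rewards on $\mathcal S\times\mathcal A$. There are an extension, a kernel $P\ge\rho/2$ and a bounded reward on the added states with the following property. The functions $Q_\alpha$, over all these rewards and all $\alpha\in\mathbb R^p$, span a space of dimension at most $2p+d_r+O(Jn/\gamma)$.
3. Suppose $\inf\pi_{\rm ref}>0$ and the distinct features at each state are affinely independent. Then some extension has an exact linear critic for $Q$ in some MDP if and only if the actor has finitely many shapes.

**Corollary 4.4 (Consequences for neural actors).** Suppose C2 holds with $d$ features.

1. Assume A and B, with $\mathcal S$ connected and with $F_\alpha$ and $\pi_{\rm ref}$ continuous in $s$. Then $\pi_\alpha(a|s)/\pi_{\rm ref}(a|s)$ does not depend on $s$.
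2. Let the dynamics be arbitrary. Suppose the trained parameters include a softmax head $F(s,a)=w_a^\top\phi(s)+c_a$ on a bounded representation $\phi$. Then $\phi$ takes at most $d$ values, for each setting of the hidden weights covered by C2.

**Interpretation of the guarantees.** Under A and B, C2 forces finitely many contexts. The three-action example of Gaur et al. is consistent with this: two of its actions have identical scores, and it has a single context. Their partition example avoids Corollary 4.4(1) through a discontinuous state encoding.

Outside B, finitely many contexts are unnecessary. In particular, Theorem 4.3(2) embeds their obstructed score $a\alpha s$ in an MDP that satisfies C2.

The lower bounds come from the regularizer. At $\tau=0$, a log-free critic that reads $\alpha$ represents the values of any finite MDP with no parameters.

### 4.2 Proof outline

**1. Normalizers as polynomial factors** (Appendix B.1). Each $Z_s$ is a Laurent polynomial in algebraically independent exponentials. The rank $k$ is the rank of their factorization vectors, which relates it to $N$.

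**2. One parameter per normalizer** (Appendix B.2). The exponential of a normalizer is already computed by the actor. Computing the normalizer as well creates a deficit in the Ax–Schanuel inequality, which the critic's parameters must cover.

**3. The Bellman reduction** (Appendix B.3). Equation (2) turns an exact critic into circuits for all the normalizers.

**4. Counting logarithms** (Appendix B.4). Each parameter can stand in for one subtree. In the remaining subtrees, the last-layer normalizers must be accounted for separately.

**5. Continuation to large parameters** (Appendix B.5). Linear relations among values extend analytically to all $\alpha$. At infinity the backup is negligible, and the normalizers become support functions.

**6. Cancelling the normalizer** (Appendix B.6). A generalization of (3) expresses each normalizer as an integral over added states. A polynomial identity keeps the total mass below $\gamma$, even when feature scales approach zero.

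## 5 A Continuous-State Instance

The exception also occurs within the architecture of Gaur et al., on an interval and with two actions.

Let $\mathcal S=[-\gamma/2,\gamma/2]$ and $\mathcal A=\{\pm1\}$, with uniform reference policy and uniform reset law $\rho$. Let $\mu_+$ and $\mu_-$ be uniform on the positive and negative halves of $\mathcal S$. With $s_+=\max\{s,0\}$, define

$$
F_\alpha(s,a)=\alpha ae^{|s|},\qquad r_x(s,a)=\tanh(x)\,as_+,
$$

$$
\gamma P(\cdot|s,a)=\mathrm{Leb}|_{[-|s|,0]}+(\gamma-|s|)\rho+\tfrac12as_+(\mu_+-\mu_-). \tag{5}
$$

**Proposition 5.1.** For all $\tau>0$ and $x,\alpha\in\mathbb R$,

$$
Q_{x,\alpha}\in\operatorname{span}\{1,\ e^{|s|},\ ae^{|s|},\ as_+\}.
$$

With the Bradley–Terry loss and any fixed feedback law, the instance satisfies Assumptions A1, A2, G, C1 and C2 of Gaur et al. It has a continuum of contexts and a nonconstant lower response.

Appendix C.2 gives the proof.

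## 6 Conclusion

Under finite branching, an exact critic for a KL-regularized actor must in effect tabulate or recompute the actor's normalizers. General dynamics can remove the dependence on feature scale, but they cannot remove the dependence on feature direction.

Two cases remain undecided under general kernels: action-value critics for tanh actors with a fixed readout, and the gap between parts 1 and 2 of Theorem 4.3 for features that are not simplices. All our bounds concern exact representation. Remark C.2 shows that Theorem 4.1(1) has no approximate version that is uniform in the branching factor.

## Appendix A: Related Work

**Regularized realizability.** The closest result is the log-normalizer obstruction of Gaur et al. (2026), who identified the normalizer as the obstacle to C2. Saxena et al. (2026) instead retain an approximation error in their bound.

Chen et al. (2026) assume that $\bar Q$ is linear up to a baseline, and they note that this holds in linear MDPs (Jin et al., 2020). There is no conflict with Theorem 4.1, since $\bar Q$ omits the current normalizer and a finite-rank kernel compresses the later ones. Theorem 4.2 applies to their notion in token generation.

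**Unregularized realizability.** Weisz et al. (2023) derive structure from linear realizability for all policies. Karimi and Tan (2025) prove computational hardness when only a greedy or softmax class is realizable. We use only a small open subset of one parametric class, so we cannot perturb the policy at individual states.

**Representation lower bounds.** Dong et al. (2020) and Feng and Zhong (2024) construct simple environments whose optimal values are hard for shallow networks. Our bounds require exactness. In return, they hold at every depth and for every reward, with no complexity assumption.

**Mathematical tools.** Independence of logarithms from exponential towers goes back to Liouville and Ostrowski; see Risch (1979). Lemma B.1(1) is a standard consequence of Ax (1971). Comparing transcendence degree with linear dimension is the predimension method used by Zilber (2005). The multiplicity bound in Proposition B.2 is Hajós's lemma, and Appendix B.5 uses the usual tropical limit of log-sum-exp. Letcher et al. (2026) apply o-minimality to regularized values in a different problem, the identification of dynamics.

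## Organization of the Appendix

Appendix B carries out the six steps of the outline. Appendix C states the model-theoretic facts used to select critic parameters, and it verifies the instance of Section 5.

## Appendix B: Main Results

**Notation.** We work in the fraction field of the real-analytic functions on a ball in $\mathbb R^p$. Write $\operatorname{td}$ for transcendence degree over $\mathbb R$.

Let $Y$ be a finite-dimensional rational space of analytic functions that contains the coordinates of $\alpha$. We write $\dim Y$ for its dimension *modulo constants*, and $\mathbb R\langle Y\rangle=\mathbb R(y,e^y:y\in Y)$.

Ax (1971, Theorem 3) proves the following. If $y_1,\dots,y_m$ are rationally independent modulo constants, then $\operatorname{td}\mathbb R(y,e^y)$ is at least $m$ plus the rank of their Jacobian. Hence

$$
\operatorname{td}\mathbb R\langle Y\rangle\ge\dim Y+p. \tag{6}
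$$

By Lemma C.1, we may shrink the ball so that the finitely many gates under consideration are analytic and each semialgebraic gate is algebraic over its inputs.

### B.1 Normalizers as polynomial factors

Fix a finite set $T$ of states. Let $g_1,\dots,g_m$ be a basis of the free abelian group generated by their scores. These functions are analytic on $\mathbb R^p$ and vanish at $0$, so they are independent modulo constants on every ball.

Each $Z_s$ is a Laurent polynomial in $y_i=e^{g_i}$. It has at most $n$ terms, with positive coefficients summing to one. Let $\operatorname{div}Z_s$ be the vector of multiplicities of its irreducible factors in $\mathbb C[y_1^{\pm1},\dots,y_m^{\pm1}]$. The units of this ring are the nonzero multiples of monomials.

**Lemma B.1.**

1. If analytic log-free circuits $h_1,\dots,h_j$ in $\alpha$ are rationally independent modulo constants, then $e^{h_1},\dots,e^{h_j}$ are algebraically independent.
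2. For $f=\sum_{s\in T}c_sA_s$ with integer coefficients, the following are equivalent: (a) $f\in\mathcal F$; (b) $f$ agrees on some ball with a log-free circuit in $\alpha$; (c) $\sum_s c_s\operatorname{div}Z_s=0$.

*Proof.* Let $Y_0$ be spanned by the coordinates, the $h_i$, and the inputs of all their exponential gates. Extend the $h_i$ to a basis $h_1,\dots,h_{j'}$ of $Y_0$ modulo constants. Induction over the gates shows that $\mathbb R\langle Y_0\rangle$ is algebraic over $\mathbb R(\alpha,e^{h_1},\dots,e^{h_{j'}})$. By (6), these $p+j'$ generators are algebraically independent. This proves part 1, and also

$$
\operatorname{td}\mathbb R\langle Y_0\rangle=\dim Y_0+p. \tag{7}
$$

In part 2, (a) implies (b) because scores are log-free circuits.

Assume (b). Since $e^f=\prod_sZ_s^{c_s}$ is rational in $y$, part 1 shows that $qf=c+\sum_il_ig_i$ for a constant $c$ and integers $q\ge1$ and $l_i$. Hence $\prod_sZ_s^{qc_s}$ is a unit, which gives (c).

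Under (c), $\prod_sZ_s^{c_s}$ is a multiple of a monomial. Evaluation at $y=(1,\dots,1)$ shows that the multiple is one. Taking logarithms gives (a). ∎

Consequently, $k(T)$ is the rank of the vectors $\operatorname{div}Z_s$. Below, $Y_0$ always denotes the space built as in this proof from the circuits for the relevant scores.

**Proposition B.2.** We have $k(T)\le N(T)\le n^{k(T)}-1$, with $k(T)=N(T)$ when all states of $T$ are simple.

*Proof.* It suffices to treat finite $T$. If $s$ and $s'$ share a context, then $F(s,a)-A_s=F(s',a')-A_{s'}$ for some $a,a'$, so $A_s-A_{s'}\in\mathcal F$. A trivial context has $A_s\in\mathcal F$. Thus $k\le N$.

If two divisors agree, the polynomials differ by a monomial factor, and the contexts agree. The zero divisor corresponds to the trivial context.

Every multiplicity is at most $n-1$. To see this, choose a zero $y^0\in(\mathbb C^*)^m$ of the irreducible factor. Restrict $Z_s$ to the curve $y_i=y_i^0e^{t\xi_i}$, where $\xi$ separates the exponents of $Z_s$. The result is an exponential sum with at most $n$ distinct frequencies and nonzero coefficients. By the Vandermonde determinant, it vanishes at $t=0$ to order at most $n-1$.

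A vector in a $k$-dimensional subspace is determined by some fixed set of $k$ coordinates. The span of the divisors therefore contains at most $n^k$ vectors with entries in $\{0,\dots,n-1\}$, including zero. Thus $N\le n^k-1$.

Now take one simple state from each nontrivial context, and consider a linear relation among their divisors.

Suppose $Z_s$ has $j+1\ge3$ terms. Up to a unit, it is $1+\sum_{i\le j}c_iy^{v_i}$ with linearly independent $v_i$. Embed $\mathbb Z^m$ in a lattice with a basis that contains $v_1/q,\dots,v_j/q$ for some integer $q$. There the polynomial becomes $1+\sum_ic_iz_i^q$, which is irreducible by Eisenstein's criterion. Hence $Z_s$ is irreducible. It divides no binomial, because its Newton polytope has dimension at least two and Newton polytopes add under multiplication. Distinct contexts give distinct irreducibles, so its coefficient in the relation is zero.

Up to units, the remaining polynomials are $1+cy^{qv}$. Here $c>0$, $q\ge1$, and $v$ is primitive with positive first nonzero entry. Their irreducible factors are $y^v-\zeta$ with $\zeta^q=-1/c$. For fixed $v$, take a binomial in the relation with the largest $q$. Its root $c^{-1/q}e^{i\pi/q}$ belongs to no other binomial in the relation, a contradiction. So the relation is trivial and $k=N$. ∎

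### B.2 One parameter per normalizer

**Lemma B.3.** Let $f_1,\dots,f_k$ be integer combinations of normalizers that are rationally independent modulo $\mathcal F$. Let $C_1,\dots,C_k$ be log-free circuits. Suppose that for each $\alpha$ in a nonempty open set, some $w\in\mathbb R^D$ satisfies $C_i(\alpha,w)=f_i(\alpha)$ for all $i$. Then $k\le D$.

*Proof.* Choose $w=w(\alpha)$ analytic by Lemma C.1. Let $h_1,\dots,h_j$ be a basis of $Y_0$ modulo constants. By Lemma B.1(2), the $f_i$ are independent modulo $Y_0+\mathbb R$.

Let $Y$ be spanned by $Y_0$, the $f_i$, and the inputs of all exponential gates in the $C_i$. Choose inputs $z_1,\dots,z_t$ that complete $(h,f)$ to a basis of $Y$ modulo constants. Set

$$
\mathbb K=\mathbb R(\alpha,w,e^{h_1},\dots,e^{h_j},e^{z_1},\dots,e^{z_t}).
$$

Each $e^{f_i}$ is a product of integer powers of partition functions, so it is algebraic over $\mathbb R(e^h)$. Hence $e^y$ is algebraic over $\mathbb K$ for every $y\in Y$. By induction, so is every gate, and therefore so is every element of $Y$. Inequality (6) now gives

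$$
j+k+t+p\le\operatorname{td}\mathbb K\le p+D+j+t.\qquad∎
$$

### B.3 The Bellman reduction

*Proof of Theorem 4.1.* The probabilities $\pi_\alpha(a|s)$ are log-free circuits. Besides (2), equation (1) gives

$$
\tau A_s=\sum_a\pi_\alpha(a|s)\bigl[\tau F_\alpha-r+\gamma PV_\alpha\bigr](s,a)-V_\alpha(s). \tag{8}
$$

For part 1, a critic for $Q$ yields one for $V$ with the same parameters. Put

$$
w=\bigl(\theta,\mu_1(V_\alpha),\dots,\mu_M(V_\alpha)\bigr).
$$

Under B, the right side of (8) is a log-free circuit in $(\alpha,w)$. Lemma B.3 bounds the size of every finite independent set of normalizers by $d+M$.

For part 2, $PV_\alpha=(P\varphi)^\top\theta$, so the same argument applies with $w=\theta$.

For part 3, let $s'$ be the successor of $(s,a)$. Then

$$
\tau A_{s'}=\sum_{a'}\pi_\alpha(a'|s')\bigl[\bar Q_\alpha+\tau F_\alpha\bigr](s',a')-\gamma^{-1}\bigl[\bar Q_\alpha+r\bigr](s,a),
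$$

and Lemma B.3 applies again.

For part 4, let $\theta$ hold a basis of the normalizers modulo $\mathcal F$. Every $A_s$ is a rational combination of $\theta$ and the scores. Cramer's rule then solves the finite linear system (1) by a log-free circuit.

The final assertions are Proposition B.2. ∎

*Proof of Corollary 4.4(1).* By Theorem 4.1, there are finitely many contexts. For fixed $\alpha$ and $a$, the ratio therefore takes finitely many values. It is continuous on a connected space, so it is constant. ∎

### B.4 Counting logarithms

*Proof of Theorem 4.2.* By (1), an exact critic for $V$, $Q$ or $\bar Q$ gives one that is exact up to a baseline, with the same $d$ and $\ell$. Call its circuits $C_{s,a}$.

All words are simple and have distinct nontrivial contexts. By Proposition B.2, the entries of $\mathbf A=(A_t)_{t\text{ a word}}$ are independent modulo $\mathcal F$. Let $N$ be their number.

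**1. Relations supplied by the critic.** If $t$ extends $s$, let $v_s(t)$ be $\gamma^{|t|-|s|}$ times the probability of reaching $t$ from $s$. Otherwise let $v_s(t)=0$. These functions lie in $\mathbb R\langle Y_0\rangle$. Unrolling (1) gives

$$
V(s)+\tau\,v_s\cdot\mathbf A\in\mathbb R\langle Y_0\rangle .
$$

Fix $1\le j\le H-1$. Let $I$ consist of the $m=(n-1)n^{j-1}$ words $sa$ of length $j$ with $a\ne a_1$. For $i=sa\in I$, put $z_i=v_{sa}-v_{sa_1}$. Exactness gives

$$
C_{s,a}-C_{s,a_1}=r(s,a_1)-r(s,a)+\gamma\bigl[V(sa)-V(sa_1)\bigr]. \tag{9}
$$

Use Lemma C.1 to choose an analytic $\theta(\alpha)$ that solves (9). These equations involve $n^j\le2m$ circuits, so they contain at most $2m\ell$ logarithm gates.

**2. The critic's field.** Let $Y$ be spanned by $Y_0$, the inputs of the exponential gates in these circuits, and the outputs of their logarithm gates. Let $\mathbb K$ be the field of meromorphic functions that are algebraic over $\mathbb R\langle Y\rangle(\theta)$. It contains every gate, and by (9) it contains every $z_i\cdot\mathbf A$. Moreover,

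$$
\operatorname{td}\mathbb K\le\dim Y+p+d. \tag{10}
$$

To see this, start from (7), adjoin $\theta$, and process the gates in order. Each exponential or logarithm adjoins a pair $(y,e^y)$, one member of which is already algebraic. If $y$ does not increase the dimension, both members are already algebraic.

Define $W=\{c\in\mathbb Q^N:c\cdot\mathbf A\in Y+\mathbb R\}$. Treat the outputs of the logarithm gates as extra parameters. Then every element of $Y+\mathbb R$ is a log-free circuit, and Lemma B.3 gives

$$
\dim W\le d+2m\ell. \tag{11}
$$

**3. At most $d$ further relations.** Let $X\subseteq\mathbb K^N$ be spanned by $W$ and the $z_i$. Since $x\cdot\mathbf A\in\mathbb K$ for all $x\in X$, adjoining $\mathbf A$ raises the transcendence degree by at most $N-\dim_{\mathbb K}X$.

The space $Y'=Y+\operatorname{span}_{\mathbb Q}\mathbf A$ has dimension $\dim Y+N-\dim W$. Every element of $\mathbb R\langle Y'\rangle$ is algebraic over $\mathbb K(\mathbf A)$. Applying (6) to $Y'$ and using (10) gives

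$$
\dim_{\mathbb K}X\le\dim W+d .
$$

Hence there is a set $I_0\subseteq I$ with $|I_0|\le d$ such that $W$ and $\{z_i:i\in I_0\}$ span $X$.

**4. The remaining subtrees.** Let $R$ be the coordinate projection onto the words of length $H-1$ that extend a member of $I\setminus I_0$. It annihilates $z_i$ for $i\in I_0$. Therefore $Rz_i$ lies in the $\mathbb K$-span of $RW$ for every $i\notin I_0$. These vectors have disjoint supports that cover the projected coordinates.

The nonzero entries of each $Rz_i$ are rationally independent. Indeed, by Lemma B.1(1), the exponentials of the score differences are algebraically independent. A linear relation among the reach probabilities would therefore hold for every strictly positive tabular policy. The laws of those policies fill an open simplex, so the relation is trivial.

A rational vector orthogonal to $RW$ is orthogonal to each $Rz_i$, and so it is zero. Thus $RW$ is the whole projected space. With (11), this gives

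$$
(m-d)\,n^{H-1-j}\le d+2m\ell. \tag{12}
$$

**5. Choosing the depth.** Put $N_0=(n-1)n^{H-2}=mn^{H-1-j}$. If $2d>N_0$, the claim follows. Otherwise choose the least $j\ge1$ with $m\ge2d$. Then $j\le H-1$ and $m\le2n(d+1)$. By (12),

$$
N_0/2\le2m(\ell+1)\le4n(d+1)(\ell+1).
$$

Since $(n-1)/n\ge1/2$, the lower bound follows.

For the converse, store $V(s)$ for all words of length less than $j$, and evaluate every other word by unrolling its subtree. This uses $(n^j-1)/(n-1)$ parameters and at most $(n^{H-j}-1)/(n-1)$ logarithms. Equation (1) then gives $\bar Q$. ∎

### B.5 Continuation to large parameters

*Proof of Theorem 4.3(1).*

**1. Analyticity.** For real $\alpha$ and complex $z$, write

$$
\pi_{\alpha+z}(a|s)=\frac{\pi_\alpha(a|s)e^{z^\top\psi(s,a)}}{\sum_b\pi_\alpha(b|s)e^{z^\top\psi(s,b)}}.
$$

For small $z$, the denominator is uniformly close to one. The one-step cost is then bounded and holomorphic, and $\gamma\sup_s\sum_a|\pi_{\alpha+z}(a|s)|$ is uniformly below one. The Neumann series for (1) converges uniformly. Hence $Q_\alpha(s,a)$ is real-analytic on $\mathbb R^p$.

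Given $d+1$ states, choose $c\ne0$ with $\sum_ic_i\varphi(s_i,a_1)=0$. Exactness and analytic continuation give

$$
\sum_ic_iQ_\alpha(s_i,a_1)=0\qquad\text{for all }\alpha\in\mathbb R^p. \tag{13}
$$

**2. The backup is sublinear.** Let $D_t(s)=\mathrm{KL}(\pi_{t\alpha}(\cdot|s)\|\pi_{\rm ref}(\cdot|s))$. Then

$$
0\le D_t(s)\le\min\Bigl\{2t\|\alpha\|\sup\|\psi\|,\ \max_a\log\frac1{\pi_{\rm ref}(a|s)}\Bigr\}.
$$

So $D_t/t$ is uniformly bounded and tends to zero pointwise. Under any policy, the law of the $m$th state is at most $n^m$ times its law under uniform actions. Apply dominated convergence first at each step and then to the discounted sum. Since rewards are bounded, $PV_{t\alpha}(s,a)/t\to0$.

With $h_s(\alpha)=\max_a\alpha^\top\psi(s,a)$, equation (1) now yields

$$
Q_{t\alpha}(s,a_1)/t\longrightarrow\tau\bigl[\alpha^\top\psi(s,a_1)-h_s(\alpha)\bigr].
$$

By (13), these limits span a space of dimension at most $d$.

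**3. Edge directions.** Choose at most $d$ states whose limits form a basis. The support function $h_s$ fails to be differentiable exactly on the normal cones of the edges of $\Pi_s$. Each such cone is convex and spans the hyperplane orthogonal to its edge.

Every $h_s$ is differentiable outside the hyperplanes that belong to the basis states. A convex set covered by finitely many hyperplanes lies in one of them. Hence every edge is parallel to an edge of a basis polytope. Each basis polytope has at most $\binom n2$ edges, and a segment has one. ∎

*Proof of Corollary 4.4(2).* Fix an actor $\pi^0$ in the open set, and vary only $(w_{a_1},c_{a_1})$. This gives a log-linear tilt of $\pi^0$ with features $\mathbf 1\{a=a_1\}(\phi(s),1)$.

Replace the reference by $\pi^0$, and replace $r$ by the bounded reward $r-\tau\log(\pi^0/\pi_{\rm ref})$. This leaves $Q$ unchanged. The polytopes are segments, and distinct values of $\phi$ give nonparallel segments. Apply Theorem 4.3(1). ∎

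### B.6 Cancelling the normalizer

*Proof of Theorem 4.3(2).* In (4), normalize $x_{j,a_1}=0$, take the first shape that fits, and set $u=0$ for a zero shape. Then $b$, $u$ and $j$ are measurable. After rescaling the shapes, $u\le1$. Put

$$
\eta=\frac{\gamma}{4n+6},\qquad \lambda_*=\min\{\inf\pi_{\rm ref},\,n^{-(n+1)}\}.
$$

**1. Added states.** An added state is a tuple $(j,q,u,\lambda,c)$ with $j\le J$, $q\in\{1,n+1\}$ and $u\in[0,1]$. Its actions are the vectors $\nu\in\mathbb Z_{\ge0}^n$ with sum $q$. Action $\nu$ has

- feature $u\sum_a\nu_ax_{j,a}$;
- reference probability $\lambda_\nu\ge\lambda_*$;
- reward $-\tau c_\nu$, where $|c_\nu|\le1/(\eta\lambda_*)$.

Splitting actions into copies gives all states a common action set. At every original or added state, define

$$
G_\alpha(s)=\sum_a\pi_\alpha(a|s)\bigl[F_\alpha(s,a)-r(s,a)/\tau\bigr].
$$

**2. Paths.** Consider a path of added states with $j$ and $q$ fixed, $\dot u=u$, and $c_\nu=\dot\lambda_\nu/\lambda_\nu$. Differentiating the normalizer along it gives $\dot A=G_\alpha$. Thus

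$$
A_{\rm end}=A_{\rm start}+\int G_\alpha\,dt. \tag{14}
$$

Interpolating $\lambda$ linearly joins any two admissible reference vectors in time $\eta$. If $\lambda$ is fixed, any duration is allowed. We call the duration the *mass* of the integral.

Let $\Lambda_j(u)=\log\bigl(\frac1n\sum_ae^{u\alpha^\top x_{j,a}}\bigr)$. If $\lambda$ consists of the coefficients of $(\frac1n\sum_ay_a)^q$, the normalizer is $q\Lambda_j(u)$. Start a path of duration $\eta$ at this reference vector. Then every state satisfies

$$
A_s=\alpha^\top b(s)+q\Lambda_j(e^{-\eta}u)+\int G_\alpha\,dt, \tag{15}
$$

with mass $\eta$. Here $q=1$ at original states, and $b=0$ at added states.

**3. Reduction to finitely many scales.** If $u>1/2$, use (14) with uniform $\lambda$, starting from the largest grid point $e^{-i\eta}\le u$. This has mass at most $\eta$, and $0\le i\le\lceil(\log2)/\eta\rceil$.

If $u\le1/2$, compare the polynomials

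$$
\Bigl(\tfrac1n\sum_ay_a\Bigr)^{n-1}\Bigl(\tfrac1n\sum_ay_a^2\Bigr)
\qquad\text{and}\qquad
\Bigl(\tfrac1n\sum_ay_a\Bigr)^{n+1}.
$$

Every monomial of degree $n+1$ in $n$ variables contains a square. Both coefficient vectors are therefore admissible references. Join the first at scale $v=e^{-\eta}u$ to the second at scale $u$. Equation (14) gives

$$
\Lambda_j(u)=\frac{n-1}{n+1}\Lambda_j(v)+\frac1{n+1}\Lambda_j(2v)+\frac1{n+1}\int G_\alpha\,dt. \tag{16}
$$

Both new scales lie in $[0,1]$, and their coefficients sum to $n/(n+1)$.

Apply these two rules repeatedly. After $m$ rounds, the terms that have not reached the grid have total coefficient at most $(n/(n+1))^m$. They vanish in the limit, because $\Lambda_j$ is bounded on $[0,1]$ for each $\alpha$.

The integrals from (16) have total mass at most

$$
\frac{\eta}{n+1}\sum_{m\ge0}\Bigl(\frac n{n+1}\Bigr)^m=\eta.
$$

The terms sent to the grid have total coefficient at most one, so they add mass at most $\eta$. Substituting into (15) yields

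$$
A_s=\alpha^\top b(s)+\sum_{j,i}\beta_{j,i}(s)\Lambda_j(e^{-i\eta})+\kappa_s(G_\alpha). \tag{17}
$$

The coefficients $\beta_{j,i}$ are bounded. The measure $\kappa_s$ is positive, is supported on added states, and has mass

$$
|\kappa_s|\le\eta+2(n+1)\eta=\gamma/2.
$$

Both are countable sums of terms measurable in $s$. Neither depends on $\alpha$ or on the reward at the original states.

**4. The kernel.** For every action, set

$$
\gamma P(\cdot|s,a)=\kappa_s+(\gamma-|\kappa_s|)\rho.
$$

Then $P\ge\rho/2$. Since $P$ does not depend on the action, substitution in (1) verifies that

$$
Q_\alpha=\tau F_\alpha-r+\tau(I-\gamma P)^{-1}(\gamma PG_\alpha-A).
$$

By (17), the function $s\mapsto\gamma PG_\alpha(s)-A_s$ lies in the fixed span of $\gamma-|\kappa_s|$, the $p$ coordinates of $b$, and the $O(Jn/\gamma)$ functions $\beta_{j,i}$. The resolvent does not depend on $\alpha$. The terms $F_\alpha$ and $r$ add at most $p+d_r$ dimensions. ∎

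The rewards at the added states grow linearly with $\tau$. Proposition 5.1 needs no such scaling.

*Proof of Theorem 4.3(3).* Sufficiency is part 2. For necessity, apply part 1 to the extension. In a simplex, every pair of vertices is an edge. Classify the original states by which action features coincide and by the lines spanned by all the other pairwise differences. There are finitely many classes.

Take two states in one class, and translate their first vertices to zero. Their remaining vertices satisfy $v_i'=t_iv_i$. Since $v_i'-v_l'$ is parallel to $v_i-v_l$ and the $v_i$ are linearly independent, all the $t_i$ agree. Each class therefore contributes at most two shapes, one for each sign. ∎

## Appendix C: Supporting Results

### C.1 Analytic selection of critic parameters

We use three published facts about the real field with exponentiation, allowing real parameters.

- The structure is o-minimal (Wilkie, 1996).
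- Every definable family of nonempty sets has a definable selection (van den Dries, 1998, Chapter 6).
- Every definable function on a ball is analytic on some smaller ball. This follows from analytic cell decomposition (van den Dries and Miller, 1994).

Circuits are definable. Under A, so are the normalizers and the values of finite MDPs.

**Lemma C.1.** Let $C_i$ be finitely many circuits, and let $f_i$ be definable functions. Suppose the equations $C_i(\alpha,w)=f_i(\alpha)$ have a common solution $w$ for every $\alpha$ in a ball. Then, on a smaller ball, there is an analytic solution $w(\alpha)$ with the following properties. They hold for the $C_i$ and for any further finite list of circuits.

1. Every gate is analytic.
2. Every logarithm gate has positive input or identically zero output.
3. Every semialgebraic gate is algebraic over the field generated by its inputs and $\mathbb R$.

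*Proof.* Select $w(\alpha)$ definably. All gates are then definable functions of $\alpha$. Shrinking the ball finitely many times gives analyticity and the first two properties.

The graph of a semialgebraic gate $y=f(x)$ is described by sign conditions on finitely many polynomials $P_l(x,y)$. For each $x$, the value $f(x)$ is a root of some $P_l(x,\cdot)$ that is not the zero polynomial. Otherwise all signs would be constant near $f(x)$, and the graph would contain a vertical interval.

Discard each $l$ for which all coefficients of $P_l(x(\alpha),\cdot)$ vanish identically. The product of the remaining analytic functions $P_l(x(\alpha),y(\alpha))$ is zero on the ball. One factor therefore vanishes identically, which is the required algebraic relation. ∎

### C.2 Verification of the continuous-state instance

*Proof of Proposition 5.1.* The right side of (5) has mass $\gamma$. It is nonnegative because $\rho=(\mu_++\mu_-)/2$ and $s_+\le\gamma-|s|$.

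Write $u=e^{|s|}$, and try

$$
Q=\tau\alpha au+b_0+b_1u+b_2as_+.
$$

Its policy average is

$$
V=\tau\alpha u\tanh(\alpha u)+b_0+b_1u+b_2s_+\tanh(\alpha u).
$$

By (3),

$$
\int_{-|s|}^0V=\tau\log\cosh(\alpha u)-\tau\log\cosh\alpha+b_0|s|+b_1(u-1).
$$

The first term cancels $-\tau A_s$ in (1). The Bellman equation therefore holds provided that

$$
b_0=\rho(V),\qquad b_0+b_1=\gamma\rho(V)-\tau\log\cosh\alpha,\qquad
b_2=\tfrac12(\mu_+-\mu_-)(V)-\tanh x.
$$

These are three affine equations in $(b_0,b_1,b_2)$. A solution of the homogeneous system gives a bounded solution $b_0+b_1u+b_2as_+$ of the zero-cost Bellman equation, so it is zero. The system is therefore solvable, which proves C2.

For the architecture, take one hidden unit with input $ae^{|s|}$, zero initial weight and the identity chart. Choose a smooth activation $\sigma$ that is bounded, has bounded derivatives, and equals the identity on $[-2,2]$. On the ambient ball $|\alpha|\le1$, the tied score is

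$$
2^{-1/2}\bigl[\sigma(\alpha au/\sqrt2)-\sigma(-\alpha au/\sqrt2)\bigr]=\alpha au.
$$

The reward and all its $x$-derivatives are bounded. The same then holds for the Bradley–Terry loss on trajectories of fixed length. This gives the regularity assumptions A1 and G.

The initialization covariance is $\rho(u^2)\ge1$, which gives A2. The four features are linearly independent in $L^2(\rho\otimes\pi_{\rm ref})$. On the ambient ball, every discounted occupancy dominates a fixed positive multiple of that measure. This gives the excitation assumption C1.

Distinct values of $|s|$ have distinct contexts. At $\alpha=0$ we have $V=0$ and $Q=-r_x$. The derivative of the lower objective there is $-\tanh(x)\,\mathbb E[us_+]$, where the expectation is over the discounted occupancy and is positive. The selected response is therefore zero exactly when $x=0$. ∎

**Remark C.2 (Exactness is essential).** Replace the Lebesgue term in (5) by the midpoint rule with $m$ nodes. The new kernel satisfies B with $M=2$. By Theorem 4.1, it admits no exact log-free critic for $Q$ with finitely many parameters.

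However, the function $V$ above is smooth on $[-\gamma/2,0]$, uniformly in $x$ and $|\alpha|\le1$. The four-feature function $Q$ therefore has Bellman residual $O(m^{-2})$ under the new kernel. It approximates the new value to the same order.
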